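# Exact Error Tolerance of Generalized Value Iteration With Iteration-Dependent Growth Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the worst-case error tolerance of generalized value iteration is determined for the class of problems whose exact iterates satisfy given growth bounds $V_i(F(x,u))\le\varphi_iU(x,u)$. The $i$th update may exceed its target by a factor $\vartheta_i\ge1$. A scalar recursion yields the sharpest growth bounds implied by the given ones. With these, the error bound of Wei and Liu is shown to be best possible at every iteration, even over controllable linear-quadratic problems of unrestricted dimension. A necessary and sufficient condition for bounded iterates throughout the class follows, and it reveals a gap. If $\varphi_m<m$ for a single $m$, constant errors are tolerated up to an explicit sharp threshold. Otherwise, even $\vartheta_i=1+1/i$ makes the iterates unbounded on some stabilizable problem in the class. The exact worst-case cost ratio of the greedy control law is also obtained.

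**Keywords:** Adaptive dynamic programming, value iteration, approximation error, convergence criterion, worst-case analysis.

## 1. INTRODUCTION

Value iteration is a basic algorithm of adaptive dynamic programming (Bertsekas and Tsitsiklis [1996]; Al-Tamimi et al. [2008]). Without discounting, the decay of its approximation errors depends on the system. Lincoln and Rantzer [2006] measured this decay by a constant $\gamma$ with $J^*(F(x,u))\le\gamma U(x,u)$. Under that condition, Liu and Wei [2013] showed that a uniform error factor below $1+1/\gamma$ keeps the iterates bounded. Heydari [2014] treated errors bounded by a fraction of the utility. The recent stopping rules of Granzotto et al. [2026] concern exact iterations.

Wei and Liu [2014] (see also Wei et al. [2014]) replaced $\gamma$ by one constant $\varphi_i$ for each exact iterate, and allowed the error factor $\vartheta_i$ to vary. They derived an error bound and proposed the criterion $\vartheta_{i+1}\le q_i(1+1/\varphi_i)$, $q_i<1$. This raises two questions. Can more be deduced from the same constants? And what do varying errors gain when no uniform error can be certified?

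The closest sharpness results come from error-free model predictive control. Grüne [2009] and Grüne et al. [2010] obtained a stability index from horizon-dependent bounds and proved its tightness under a submultiplicativity condition. Köhler et al. [2023] extended the index to general terminal costs. In continuous time, Müller and Worthmann [2017, Proposition 6] showed that a growth bound $B$ with $\limsup_{t\to\infty}B(t)/t<1$ can be replaced by a bounded one (see also Coron et al. [2020]). These works do not treat errors made during the iteration.

In this paper, both questions are answered for $\vartheta_i\ge1$, in the worst case over all problems obeying the given bounds. No monotonicity, boundedness or submultiplicativity of $\{\varphi_i\}$ is required. First, the sharpest implied growth bounds and the exact error bound are derived. Second, a necessary and sufficient convergence criterion is established. It shows that any growth bounds that certify $\vartheta_i=1+1/i$ also certify a constant error. Third, the worst-case cost ratio of the greedy control law is determined. Finally, three examples are worked out.

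## 2. PROBLEM FORMULATION

A *problem* consists of a system
$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^p,\tag{1}$$
a utility $U$, and an initial function $\Psi\ge0$ with $\Psi(0)=0$. The dimensions are arbitrary. Let $J^*(x_0)$ be the infimum of $\sum_{k\ge0}U(x_k,u_k)$, and let $\ell(x)=\inf_uU(x,u)$. All problems are subject to the following assumption.

**Assumption 1.** $F$ and $U$ are continuous, $F(0,0)=0$, and $U$ and $\ell$ are positive definite. Some continuous control law stabilizes (1) with finite cost from every state.

The Bellman operator
$$(TW)(x)=\inf_u\{U(x,u)+W(F(x,u))\}\tag{2}$$
is monotone, and $TJ^*=J^*$. The exact iterates are $V_i=T^i\Psi$. The functions $T^i0$ are nondecreasing in $i$ and satisfy $T^i0\le\min\{V_i,J^*\}$.

Fix numbers $0\le\sigma_i\le1\le\vartheta_i$. A *run* is a sequence with $\hat V_0=\Psi$ and
$$\sigma_iT\hat V_{i-1}\le\hat V_i\le\vartheta_iT\hat V_{i-1},\qquad i\ge1.\tag{3}$$
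The choice $\sigma_i=0$ gives the one-sided model of Wei and Liu [2014]. The sequence $\{\vartheta_i\}$ is called the *schedule*.

Let $\mathcal C(\varphi)$ be the class of problems satisfying
$$V_i(F(x,u))\le\varphi_iU(x,u)\qquad\text{for all }x,\ u\text{ and }i\ge0.\tag{4}$$
The value $\varphi_i=\infty$ means that no bound is imposed at index $i$, and $1/\infty=0$. We require only
$$0\le\varphi_0<\infty,\qquad 0<\varphi_{\min}:=\inf_{i\ge1}\varphi_i<\infty.\tag{5}$$

**Definition 1.** A schedule is *tolerable* for $\varphi$ if $\sup_i\hat V_i(x)<\infty$ for every problem in $\mathcal C(\varphi)$, every run and every $x$.

The *maximal run* is $\hat V_i=\vartheta_iT\hat V_{i-1}$. With $w_{ik}=\vartheta_i\vartheta_{i-1}\cdots\vartheta_{i-k}$, it is given by
$$\hat V_i(x_0)=\inf_{u_0,\dots,u_{i-1}}\Big\{\sum_{k=0}^{i-1}w_{ik}U(x_k,u_k)+w_{i,i-1}\Psi(x_i)\Big\}.\tag{6}$$

For finite $\varphi_i$, Theorem 2 of Wei and Liu [2014], written recursively, states that $\hat V_i\le r_iV_i$, where
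$$r_1=\vartheta_1,\qquad r_{i+1}=\vartheta_{i+1}\frac{1+\varphi_ir_i}{1+\varphi_i}.\tag{7}$$

## 3. EXACT ERROR TOLERANCE OF THE GENERALIZED VALUE ITERATION ALGORITHM

In this section, the worst case over $\mathcal C(\varphi)$ is reduced to one scalar sequence. The error bound, the convergence criterion and the closed-loop cost are then expressed through that sequence.

### 3.1 Derivation of the Sharpest Growth Bounds

For a sequence $h$ and $j,m\ge0$, write
$$S_{jm}(h)=h_{j-1}+h_{j-2}+\dots+h_{j-m}+\varphi_0\delta_{jm},\tag{8}$$
where $\delta_{jm}$ is the Kronecker symbol and the sum is empty for $m=0$. Define $g_j=0$ for $j<0$, and
$$g_0=1,\qquad g_j=\sup_{m\ge1}\frac{S_{jm}(g)}{\varphi_m},\quad j\ge1.\tag{9}$$
For $j\ge0$, put
$$G_j=S_{jj}(g)=\varphi_0+g_0+\dots+g_{j-1},\qquad\bar\varphi_j=G_j/g_j.\tag{10}$$

For $j\ge1$ we have $g_{j-1}/\varphi_{\min}\le g_j\le G_j/\varphi_{\min}$ and $g_j\ge G_j/\varphi_j$. Hence $\bar\varphi_j$ is finite and $\varphi_{\min}\le\bar\varphi_j\le\varphi_j$. Also $\bar\varphi_0=\varphi_0$. We call $\bar\varphi$ the *closure* of $\varphi$.

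The first lemma is the relaxation argument of Lincoln and Rantzer [2006].

**Lemma 1.** Let $W\ge0$ satisfy $aW(F(x,u))\le bU(x,u)$ for all $x,u$, where $a>0$ and $b\ge0$. Put $r'=(a+rb)/(a+b)$. Then $T(rW)\le r'TW$ if $r\ge1$, and $T(rW)\ge r'TW$ if $0\le r\le1$.

**Proof.** We have
$$U+rW(F)-r'\big(U+W(F)\big)=\frac{r-1}{a+b}\big(aW(F)-bU\big).$$
The last bracket is nonpositive. Taking infima over $u$ gives both claims. ∎

The second lemma supplies the extremal problems.

**Lemma 2.** Let $0<\eta\le\varphi_{\min}$. Define $h$ by the recursion (9), starting from $h_0=1$, $h_{-1}=\eta$ and $h_j=0$ for $j<-1$. Then
$$g_j\le h_j\le(1+\eta)g_j,\qquad S_{jm}(h)\le\varphi_mh_j\qquad(j,m\ge0).\tag{11}$$
For every $N\ge1$, the controllable linear-quadratic problem
$$F(z,u)=(z_1,\dots,z_N,u),\quad U=\sum_{j=0}^Nh_{j-1}z_j^2+h_Nu^2,\quad\Psi=\varphi_0z_0^2,\tag{12}$$
with state $z=(z_0,\dots,z_N)$, belongs to $\mathcal C(\varphi)$. Its exact iterates are $V_m(z)=\sum_jS_{jm}(h)z_j^2$.

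**Proof.** For $j\ge1$, any sum $S_{jm}(h)$ containing $h_{-1}$ also contains $h_0$, and $h_0+h_{-1}=(1+\eta)g_0$. The first part of (11) follows by induction. The second part holds by definition for $j,m\ge1$, by $\eta\le\varphi_{\min}$ for $j=0<m$, and trivially for $m=0$.

In (12), $T$ preserves nonnegative diagonal quadratic forms, and the minimizer is $u=0$. Under this control the unit vector $e_j$ moves through $e_{j-1},\dots,e_0,0$, at successive costs $h_{j-1},\dots,h_0,h_{-1}$. After $m$ steps the terminal cost is $\varphi_0\delta_{jm}$. This gives the formula for $V_m$.

Writing $z^+=F(z,u)$, we have $U=\eta z_0^2+\sum_{j=0}^Nh_j(z_j^+)^2$. Thus (11) implies (4). Assumption 1 holds with the law $u=0$. ∎

A superscript $h$ will denote a quantity computed from $h_0,h_1,\dots$ in place of $g_0,g_1,\dots$. By (11), at each fixed index such quantities tend to the original ones as $\eta\to0$.

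**Theorem 1.** For each $i\ge0$, $\bar\varphi_i$ is the least constant such that $V_i(F(x,u))\le\bar\varphi_iU(x,u)$ holds throughout $\mathcal C(\varphi)$. A sequence with finite entries equals its closure if and only if
$$\varphi_i\Big(1-\prod_{j=\max\{i-m,0\}}^{i-1}\frac{\varphi_j}{1+\varphi_j}\Big)\le\varphi_m\qquad\text{for all }i,m\ge1.\tag{13}$$

**Proof.** We prove $g_iV_i(F)\le G_iU$ by induction. For $i=0$ this is (4). Let $i\ge1$ and assume it for all smaller indices.

For $1\le m\le i$, start from $0\ge0\cdot V_{i-m}$ and apply Lemma 1 with $(W,a,b)=(V_j,g_j,G_j)$, successively for $j=i-m,\dots,i-1$. The coefficient of $V_{j+1}$ obtained at step $j$ is $(G_{j+1}-G_{i-m})/G_{j+1}$. Hence
$$T^m0\ge\frac{G_i-G_{i-m}}{G_i}V_i.\tag{14}$$

It follows that $S_{im}(g)V_i\le G_iV_m$ for every $m\ge1$. For $m<i$ use $V_m\ge T^m0$, for $m>i$ use $V_m\ge T^i0$, and for $m=i$ there is equality. Evaluating at $F(x,u)$ and using (4) gives
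$$\frac{S_{im}(g)}{\varphi_m}V_i(F(x,u))\le G_iU(x,u).$$
The supremum over $m$ completes the induction.

In (12) with $N=i+1$, the pair $(z,u)=(e_{i+1},0)$ gives $V_i(F)/U=G_i^h/h_i$, which tends to $\bar\varphi_i$. So the constant is least.

Finally, if $\bar\varphi_j=\varphi_j$ for $j<i$, then $G_j/G_{j+1}=\varphi_j/(1+\varphi_j)$ for these $j$. Condition (13) at index $i$ then says that the supremum in (9) is attained at $m=i$, that is, $\bar\varphi_i=\varphi_i$. Induction gives the last assertion. ∎

### 3.2 Properties of the Iterative Performance Index Functions

Define
$$H_0=\varphi_0,\qquad H_{i+1}=\vartheta_{i+1}(H_i+g_i),\qquad R_i=H_i/G_i\quad(i\ge1).\tag{15}$$
Then $R_i\ge1$, and $R_i$ solves (7) with $\bar\varphi$ in place of $\varphi$.

**Theorem 2.** For every problem in $\mathcal C(\varphi)$, every run and every $i\ge1$,
$$\hat V_i\le R_iV_i,\qquad\hat V_i\le\frac{H_i}{G_i-\varphi_0}J^*.\tag{16}$$
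Neither constant can be reduced, even for controllable single-input linear-quadratic problems of dimension $i+1$ with quadratic iterates.

**Proof.** We have $\hat V_1\le\vartheta_1V_1=R_1V_1$. If $\hat V_i\le R_iV_i$, then Theorem 1 and Lemma 1 give
$$T\hat V_i\le\frac{g_i+H_i}{G_{i+1}}V_{i+1},\tag{17}$$
so $\hat V_{i+1}\le R_{i+1}V_{i+1}$. By (14) with $m=i$, we have $(G_i-\varphi_0)V_i\le G_iJ^*$. This gives the second inequality.

For the maximal run of (12) with $N=i$, we have $\hat V_0(e_0)=\varphi_0$ and $\hat V_{j+1}(e_{j+1})=\vartheta_{j+1}(h_j+\hat V_j(e_j))$ for $j<i$. Therefore
$$\hat V_i(e_i)=H_i^h,\qquad V_i(e_i)=G_i^h,\qquad J^*(e_i)=G_i^h-\varphi_0+\eta.$$
Let $\eta\to0$. ∎

**Remark 1.** If $\vartheta_1>1$, then $r_i$ in (7) increases strictly with each of $\varphi_1,\dots,\varphi_{i-1}$. The bound of Wei and Liu is then sharp at all iterations exactly when (13) holds.

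**Remark 2.** If $\varphi_0=0$, one scalar problem attains all these constants at once. Take $F=\max\{|x|-1,0\}$, $U=f(|x|)+u^2$ and $\Psi=0$, where $f$ interpolates $f(j)=g_{j-1}$ linearly. Inequality (4) holds at integer states by (9), and elsewhere by convex combination. Moreover, $V_i(i)=J^*(i)=G_i$, and the maximal run has $\hat V_i(i)=H_i$. Thus, among sequences obeying (5) with $\varphi_0=0$, the finite solutions of (13) are precisely the sequences of least constants in (4) of individual problems.

The extremal problem in Theorem 2 and its extremal state change with $i$. To obtain divergence at one state of one problem, the extremal cost sequences are superposed, as in the classical gliding hump argument of summability theory.

**Theorem 3.**

(i) A schedule is tolerable if and only if $R:=\sup_iR_i<\infty$. In that case $\hat V_i\le(1+\varphi_0)RJ^*$ for $i\ge1$. Otherwise, some scalar problem in $\mathcal C(\varphi)$ has $J^*(1)\le1$ and a run with $\sup_i\hat V_i(1)=\infty$.

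(ii) The inequality $\limsup_i\hat V_i(x)\le J^*(x)$ holds for all problems in $\mathcal C(\varphi)$, all runs and all $x$ if and only if $R<\infty$ and $\vartheta_i\to1$. If in addition $\sigma_i\to1$ and $T^K0\to J^*$ pointwise, then $\hat V_i\to J^*$ pointwise.

**Proof.** (i) Sufficiency follows from (16) and $G_i-\varphi_0\ge1$.

Suppose $R=\infty$. Choose $i_1<i_2<\cdots$ with $R_{i_s}\ge4^s$, and set
$$a_k=\sum_{s\ge1}2^{-s}\frac{g_{i_s-1-k}}{G_{i_s}},\qquad k\ge0.$$
Then $a_k>0$ and $\sum_ka_k\le1$. For finite $\varphi_m$, the inequality $g_{j-1}+\dots+g_{j-m}\le\varphi_mg_j$ holds for every integer $j$. Hence
$$a_{k+1}+\dots+a_{k+m}\le\varphi_ma_k.\tag{18}$$

Let $f(0)=0$ and $f(2^{-k})=a_k$, with $f$ affine between consecutive points $2^{-k}$ and $f(t)=a_0t$ for $t\ge1$. Consider
$$F(x,u)=\tfrac12\min\{|x|,1\},\qquad U(x,u)=f(|x|)+u^2,\qquad\Psi=0.$$
If $|x|=(1-t)2^{-k}+t2^{-k-1}$ with $0\le t\le1$, the state cost after $l$ steps is $(1-t)a_{k+l}+ta_{k+l+1}$. A state with $|x|>1$ has the same successors as $1$ and a larger cost. So Assumption 1 holds, (18) implies (4), and $J^*(1)\le1$.

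Unrolling (15) and using $g_0=1$ gives
$$H_i=\varphi_0w_{i,i-1}+\sum_{k<i}w_{ik}g_{i-1-k}\le(1+\varphi_0)\sum_{k<i}w_{ik}g_{i-1-k}.$$
By (6), at $i=i_s$ the maximal run satisfies
$$\hat V_i(1)=\sum_{k<i}w_{ik}a_k\ge\frac{2^{-s}R_i}{1+\varphi_0}\ge\frac{2^s}{1+\varphi_0}.$$

(ii) Necessity of $R<\infty$ follows from (i). Necessity of $\vartheta_i\to1$ follows from the problem $F=0$, $U=x^2+u^2$, $\Psi=0$, whose maximal run is $\vartheta_iJ^*$.

Conversely, take a trajectory from $x$ with cost at most $J^*(x)+\varepsilon$. For $i>K\ge1$, (3) and (i) give
$$\hat V_i(x)\le w_{i,K-1}\big(J^*(x)+\varepsilon+(1+\varphi_0)RJ^*(x_K)\big).$$
Here $J^*(x_K)$ is at most the tail of a convergent series. Let $i\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. The last assertion follows from $\hat V_i\ge\sigma_i\cdots\sigma_{i-K+1}T^K0$. ∎

**Corollary 1.** If $\vartheta_{i+1}\le1+q/\bar\varphi_i$ for all $i\ge1$ and a fixed $0\le q<1$, the schedule is tolerable. If $\sum_{i\ge1}1/\bar\varphi_i=\infty$ and $\vartheta_{i+1}\ge1+1/\bar\varphi_i$ for all $i\ge1$, it is not.

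**Proof.** In the first case, $R_i\le M$ implies $R_{i+1}\le M$ whenever $(1-q)M\ge1+q/\varphi_{\min}$. In the second case, $R_{i+1}\ge R_i+1/\bar\varphi_i$. ∎

**Remark 3.** Suppose $\varphi=\bar\varphi$ and $\vartheta_{i+1}=q_i(1+1/\varphi_i)$. Then $R_{i+1}=q_i(R_i+1/\varphi_i)$, so Theorem 3 identifies exactly which sequences $q_i$ are valid in the criterion of Wei and Liu [2014]. The condition $q_i<1$ alone does not give tolerability, since $\varphi_i=1$ and $q_i=(i+1)/(i+2)$ yield $R_i\ge i/2$. Their proof uses $\sup_iq_i<1$, which together with $\vartheta_i\ge1$ forces $\{\varphi_i\}$ to be bounded. Corollary 1 has no such restriction.

Next, the criterion is shown to split into two regimes. Put
$$A_i(t)=\sum_{k=0}^{i-1}w_{ik}t^k.\tag{19}$$
Whenever $\varphi_m<m$, let $\lambda_m\in(0,1)$ solve $\lambda_m+\lambda_m^2+\dots+\lambda_m^m=\varphi_m$.

**Theorem 4.**

(i) Suppose $\varphi_m<m$ for some $m\ge1$, and let $\lambda$ be the infimum of the corresponding $\lambda_m$. Then $\lambda/(1-\lambda)$ is the least $\gamma$ such that $J^*(F)\le\gamma U$ throughout $\mathcal C(\varphi)$. A schedule is tolerable if and only if $\sup_iA_i(\lambda)<\infty$. In particular, a constant $\vartheta$ is tolerable if and only if $\vartheta<1/\lambda$, and then the bound
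$$\limsup_{i\to\infty}\hat V_i\le\frac{\vartheta(1-\lambda)}{1-\lambda\vartheta}J^*$$
holds and is attained.

(ii) Suppose $\varphi_m\ge m$ for all $m\ge1$. Then every tolerable schedule satisfies
$$\vartheta_1\vartheta_2\cdots\vartheta_i\le R\,i^{1-1/R},\qquad R=\sup_jR_j.$$
In particular, no schedule with $\vartheta_i\ge1+1/i$ for all large $i$ is tolerable.

**Proof.** (i) Note that $\lambda\ge\varphi_{\min}/(1+\varphi_{\min})>0$. Fix $m$ with $\varphi_m<m$, take $t\in(\lambda_m,1)$, and let $c=t/(1-t)$. Then $\varphi_m<c(1-t^m)$.

Let $a_0=U(x,u)>0$. By (4), there are $m$ controls from $F(x,u)$ whose costs satisfy $a_1+\dots+a_m<c(1-t^m)a_0$. Put $b_k=ca_0-(a_1+\dots+a_k)$, so that $b_m>t^mb_0$. If $b_k<ca_k=c(b_{k-1}-b_k)$ held for all $1\le k\le m$, we would have $b_k<tb_{k-1}$ for all these $k$, a contradiction. Hence, for some $k\ge1$,
$$a_1+\dots+a_k+ca_k\le ca_0.$$
Repeat the construction from the $k$th state-control pair, remaining at the origin if its cost is zero. Telescoping gives $J^*(F(x,u))\le ca_0$. Taking the infimum over $t$ and $m$ yields $(1-\lambda)J^*(F)\le\lambda U$.

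By (16), $\hat V_1\le\vartheta_1(1+\varphi_0)J^*$. Lemma 1 with $W=J^*$ now gives $\hat V_i\le s_iJ^*$, where
$$s_1=\vartheta_1(1+\varphi_0),\qquad s_{i+1}=\vartheta_{i+1}(1-\lambda+\lambda s_i).$$
Since $A_1(\lambda)=\vartheta_1$ and $A_{i+1}(\lambda)=\vartheta_{i+1}(1+\lambda A_i(\lambda))$, we have $s_i\le(1+\varphi_0)A_i(\lambda)$. For constant $\vartheta<1/\lambda$, $s_i$ tends to the stated coefficient.

Conversely, the problem $F=\sqrt\lambda\,x$, $U=x^2+u^2$, $\Psi=0$ belongs to $\mathcal C(\varphi)$, because $\lambda+\dots+\lambda^m\le\varphi_m$ for all $m$. It has $J^*=x^2/(1-\lambda)$ and maximal run $A_i(\lambda)x^2$. This proves all the necessity and sharpness claims.

(ii) The class contains $\mathcal C(\varphi')$, where $\varphi'_m=m$ for $m\ge0$. For $\varphi'$, recursion (9) gives $g_j=1$ for $j\ge0$. Theorem 2 therefore implies $R_i\ge A_i(1)/i$.

Write $A_i(1)=P_iQ_i$, where $P_i=\vartheta_1\cdots\vartheta_i$, $P_0=1$ and $Q_i=\sum_{j=0}^{i-1}1/P_j$. From $P_iQ_i\le Ri$ and $R\ge1$ we get
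$$Q_{i+1}=Q_i+\frac1{P_i}\ge Q_i\Big(1+\frac1{Ri}\Big)\ge Q_i\Big(1+\frac1i\Big)^{1/R}.$$
Since $Q_1=1$, it follows that $Q_i\ge i^{1/R}$ and $P_i\le Ri^{1-1/R}$. If $\vartheta_i\ge1+1/i$ eventually, then $P_i$ grows at least linearly, which is impossible. ∎

The existence of some finite $\gamma$ in (i) is a discrete counterpart of the result of Müller and Worthmann [2017]. The additions here are its optimal value and the exact set of tolerable schedules.

So far the lower bounds have used constructed problems. For driftless systems, the same gap occurs in every individual problem when the error is measured against $V_i$. Condition (4) is not needed.

**Theorem 5.** Let a problem satisfy $F(x,0)=x$, $U(x,0)=\ell(x)$ and $\Psi=0$.

(i) If $J^*\le\kappa\ell$ for some finite $\kappa$, then every constant $\vartheta$ with $\vartheta(1-1/\kappa)<1$ keeps $\hat V_i(x)/V_i(x)$ bounded, uniformly in $i\ge1$ and $x\ne0$.

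(ii) Otherwise, for every schedule and every $i\ge1$, the maximal run satisfies
$$\sup_{x\ne0}\frac{\hat V_i(x)}{V_i(x)}=\frac{A_i(1)}{i}.$$

**Proof.** For $r\ge1$, the identity $U+rV_j(F)=r(U+V_j(F))-(r-1)U$ gives
$$T(rV_j)\le rV_{j+1}-(r-1)\ell.$$
In case (i), $\ell\ge V_{j+1}/\kappa$. The ratio is therefore bounded by the iterates of the contraction $r\mapsto\vartheta(1/\kappa+(1-1/\kappa)r)$, started at $\vartheta$.

In case (ii), the control $u=0$ gives $V_j\le j\ell$. Hence $T(rV_j)\le\frac{1+jr}{1+j}V_{j+1}$, and induction gives $\hat V_i\le A_i(1)V_i/i$.

Suppose the supremum were smaller. Then, for some $t<1$, we would have $\hat V_i(x)<tA_i(1)\ell(x)$ for all $x\ne0$. By (6), each such $x$ has a trajectory with
$$\sum_{k<i}w_{ik}U(x_k,u_k)<t\,\ell(x)\sum_{k<i}w_{ik}.$$
Some $k$ then satisfies $\ell(x_k)<t\ell(x)$, and necessarily $k\ge1$. Since $w_{ik}\ge1$, that state is reached at cost at most $A_i(1)\ell(x)$. Repetition gives $J^*\le A_i(1)\ell/(1-t)$, a contradiction. ∎

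### 3.3 Properties of the Iterative Control Law

Call $\hat v_i$ *greedy* if it attains the infimum in $T\hat V_i$ at every state, and let $J_{\hat v_i}$ be its infinite-horizon cost. Define
$$L_0=0,\qquad L_{j+1}=\sigma_{j+1}(L_j+g_{j+1}),\qquad\beta_i=\frac{g_i+H_i}{g_{i+1}+L_i}.\tag{20}$$
The upper bound below extends the Lyapunov argument of Grüne and Rantzer [2008] to inexact iterates. The example uses opposite errors travelling along a chain, an idea used for discounted problems by Bertsekas and Tsitsiklis [1996] and Scherrer and Lesner [2012].

**Theorem 6.** Let $i\ge1$. If $\beta_i<1$, then every greedy law, for every run of every problem in $\mathcal C(\varphi)$, satisfies
$$J_{\hat v_i}\le\frac{\beta_i}{1-\beta_i}\cdot\frac{g_{i+1}}{G_{i+1}-\varphi_0}\,J^*,\tag{21}$$
and the constant cannot be reduced. If $\beta_i\ge1$, no finite constant is valid. If $\beta_i>1$, there is a problem with controllable linear dynamics and a run whose unique greedy law has a line of closed-loop equilibria.

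**Proof.** Starting from $\hat V_0\ge0$, apply Lemma 1 to $V_1,V_2,\dots$ and use (3). This gives $\hat V_j\ge L_jV_{j+1}/G_{j+1}$ and $L_j<G_{j+1}$ for all $j$.

Put $Y=T\hat V_i$ and $D=g_i+H_i-L_i>0$. By (17), $Y-\hat V_i\le DV_{i+1}/G_{i+1}$. Along the closed loop, Theorem 1 then gives
$$Y(x_k)=U(x_k,u_k)+\hat V_i(x_{k+1})\ge\alpha U(x_k,u_k)+Y(x_{k+1}),$$
where
$$\alpha=1-\frac D{g_{i+1}}=\frac{(1-\beta_i)(g_{i+1}+L_i)}{g_{i+1}}.$$
If $\beta_i<1$, summation yields $J_{\hat v_i}\le Y/\alpha$. By (14) and (17), $Y\le(g_i+H_i)J^*/(G_{i+1}-\varphi_0)$. This proves (21).

For the converse, take $h$ from Lemma 2 and $0<b\le1$ with $b<\beta_i^h$. For $z=(z_0,\dots,z_{i+1})$, set
$$z_j^+=z_{j+1}\ \ (j<i),\qquad z_i^+=z_{i+1}-u,\qquad z_{i+1}^+=bu,$$
$$U=\eta|z_0|+\sum_{j=0}^{i+1}h_j|z_j^+|,\qquad\Psi=\varphi_0|z_0|.$$
The input vector $be_{i+1}-e_i$ is cyclic for the shift, so the system is controllable. The utility is a norm in $(z,u)$, and $u=0$ reaches the origin in finitely many steps, so Assumption 1 holds. The same control gives $V_m(z)\le\sum_jS_{jm}(h)|z_j|$, so (11) implies (4).

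If $W=\sum_jc_j|z_j|$ with $c_j\ge0$, then $TW=\sum_jc'_j|z_j|$, where
$$c'_0=\eta,\qquad c'_j=h_{j-1}+c_{j-1}\ \ (1\le j\le i),$$
$$c'_{i+1}=\min\{h_i+c_i,\ b(h_{i+1}+c_{i+1})\}.$$
The two terms of the minimum correspond to $u=0$ and $u=z_{i+1}$.

At step $m=1,\dots,i$, obtain $\hat V_m$ from $T\hat V_{m-1}$ by multiplying the coefficient of $|z_m|$ by $\vartheta_m$ and that of $|z_{m+1}|$ by $\sigma_m$. This satisfies (3). By induction, these two coefficients are equal to $H_m^h$ and at most $L_m^h$, respectively.

Since $b<\beta_i^h$, the unique greedy law is $\hat v_i(z)=z_{i+1}$. It maps $e_{i+1}$ to $be_{i+1}$ at cost $bh_{i+1}$. Hence
$$J_{\hat v_i}(e_{i+1})=h_{i+1}\sum_{k\ge1}b^k,\qquad J^*(e_{i+1})\le G_{i+1}^h-\varphi_0+\eta.$$
If $\beta_i\le1$, let $\eta\to0$ and $b\to\beta_i$. If $\beta_i>1$, take $\eta$ small and $b=1$. ∎

### 3.4 Summary of the Design Method

Algorithm 1 chooses the error tolerances from finitely many growth bounds. By Theorem 2, given the earlier choices, its Step 1 gives the largest tolerance that guarantees $\hat V_{i+1}\le MV_{i+1}$ throughout the class. This tolerance always exceeds one, because $H_i\le MG_i$ is maintained.

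**Algorithm 1.** Design of the error tolerances

*Initialization:* Choose a target ratio $M>1$. Obtain $\varphi_0$ and at least one further bound in (4), for example by Theorem 5 of Wei and Liu [2014], and set the remaining bounds to $\infty$. Put $g_0=1$, $G_0=H_0=\varphi_0$ and $i=0$.

*Iteration:*

1. Set $G_{i+1}=G_i+g_i$ and choose $1\le\vartheta_{i+1}\le MG_{i+1}/(H_i+g_i)$.
2. Compute $\hat V_{i+1}$ to the accuracy (3).
3. Update $H_{i+1}$ by (15) and $g_{i+1}$ by (9). Increase $i$ and return to Step 1.

## 4. EXAMPLE STUDIES

The following values are calculated directly from the formulas above.

**Example 1.** Let $\varphi_0=0$, $\varphi_1=\varphi_2=\varphi_3=2.5$, and $\varphi_m=m^2$ for $m\ge4$. These bounds are good for short horizons and crude afterwards. The criterion of Wei and Liu allows only $\vartheta_{i+1}<1+1/i^2$ for $i\ge4$, and (7) diverges for every constant $\vartheta>1$. Recursion (9) gives:

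| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\varphi_i$ | 2.5 | 2.5 | 2.5 | 16 | 25 | 36 | 49 | 64 |
| $g_i$ | 0.400 | 0.560 | 0.784 | 0.698 | 0.817 | 0.919 | 0.973 | 1.084 |
| $\bar\varphi_i$ | 2.50 | 2.50 | 2.50 | 3.93 | 4.21 | 4.63 | 5.32 | 5.68 |

Here $\lambda+\lambda^2+\lambda^3=2.5$, so $\lambda\approx0.9116$. By Theorem 4, a constant schedule is tolerable exactly when $\vartheta<1/\lambda\approx1.097$. For $\vartheta=1.05$, the worst limiting ratio $\hat V_i/J^*$ is about $2.17$.

**Example 2.** Let $\varphi_m=Cm$ with $C\ge1$. Since $Cj/(1+Cj)\ge j/(j+1)$, condition (13) holds, and (7) cannot be improved. By Corollary 1, the schedule $\vartheta_{i+1}=1+c/i$ with $c\ge0$ is tolerable exactly when $c<1/C$. For $0<c<1/C$, Theorem 3 gives $\limsup_i\hat V_i\le J^*$, although the errors are not summable. The case $C=1$ shows that the coefficient of $1/i$ in Theorem 4(ii) is optimal.

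**Example 3.** Let $x_{k+1}=x_k+u_k^3$, $U=x^2+u^2$ and $\Psi=0$. This system is controllable in one step. Every finite-cost trajectory tends to zero, so $\sum_k|u_k|^3\ge|x_0|$ and $J^*(x_0)\ge|x_0|^{2/3}$. Since $\ell(x)=x^2$, Theorem 5(ii) applies. For $\vartheta_i=1+1/i$, the maximal run satisfies
$$\sup_{x\ne0}\frac{\hat V_i(x)}{V_i(x)}=\frac{i+1}{i}\Big(1+\frac12+\dots+\frac1i\Big)\to\infty.$$

## 5. CONCLUSION

In this paper, the guarantees that iteration-dependent growth bounds provide for generalized value iteration have been determined for error factors $\vartheta_i\ge1$. Replacing the bounds by their closure makes the error estimate of Wei and Liu exact. Boundedness of the resulting sequence is necessary and sufficient for tolerability. Either one finite-horizon bound certifies a constant error, or errors of size $1/i$ cannot be certified. The same sequence gives the exact worst-case cost ratio of the greedy law.

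Apart from Theorem 5, the lower bounds concern the whole class, and a particular problem may tolerate more. The linear examples have dimension growing with $i$. The divergent example of Theorem 3 is stabilizable but cannot be steered to the origin in finite time. For bounded schedules this is unavoidable, since (3) keeps the iterates bounded at any state that can be so steered.
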